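# ON ESTIMATION OF A POPULATION SPECTRAL DISTRIBUTION THROUGH ITS CHARACTERISTIC POLYNOMIAL

Claude

*Autonomous unpublished manuscript*

## Summary

Bai, Chen and Yao proved that a moment estimator recovers a fixed population spectral distribution with a known number $k$ of atoms at rate $1/n$, when the dimension $p$ is proportional to the sample size $n$. We give a finite-sample theory with matching lower bounds, for an estimator that fits a corrected characteristic polynomial of the sample covariance matrix. We assume a fourth-moment condition and population eigenvalues in a fixed interval $[\sigma,1]$, $\sigma>0$. If $k$ is bounded, or if $n/p$ is bounded, then with high probability the estimate cannot be distinguished from the true spectrum by any test that uses a small fixed multiple of $n$ Gaussian observations with unknown eigenvectors. In these two cases the estimator is therefore optimal at each spectrum and for every metric loss, up to a constant factor in the sample size. No condition on gaps or multiplicities is needed. Under an additional gap condition we find the optimal accuracy for each atom explicitly. We also treat two-point testing and estimation of $k$.

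*Key words:* eigenvalues of covariance matrices; high-dimensional statistics; local minimax bounds; method of moments; sample complexity.

## 1. Introduction

Consider independent and identically distributed (i.i.d.) vectors $\mathbf x_1,\dots,\mathbf x_n$ in $\mathbb R^p$ or $\mathbb C^p$, and write

$$\Sigma=\mathrm E\,\mathbf x_1\mathbf x_1^*,\qquad \mathbf S_n=\frac1n\sum_{i=1}^n\mathbf x_i\mathbf x_i^*.$$

We wish to estimate the ordered vector $s=(s_1,\dots,s_p)$ of eigenvalues of $\Sigma$, called the *spectrum*. Equivalently, we estimate the population spectral distribution (PSD)

$$H_p=\frac1p\sum_{i=1}^p\delta_{s_i}=\sum_{j=1}^k\frac{p_j}{p}\,\delta_{a_j},\tag{1}$$

where $a_1<\dots<a_k$ are the distinct eigenvalues and $p_1,\dots,p_k$ their multiplicities. The number $k$ is the *order*.

Bai, Chen & Yao (2010, theorem 1) assumed that $p/n$ has a positive limit and that $H_p$ tends to a fixed distribution of known finite order. They showed that a moment estimator of the atoms and weights is strongly consistent and asymptotically normal at rate $1/n$. Their proof inverts a Jacobian, which degenerates when atoms merge or weights vanish. The theorem does not say whether another estimator could do better.

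Other consistent procedures for proportional $p$ and $n$ are due to El Karoui (2008), Mestre (2008), Li & Yao (2014) and Ledoit & Wolf (2015). For recent work see Deitmar (2025) and Johnstone, Wu & Xie (2026). Chen, Delyon & Yao (2011) proved consistency of an order selection rule.

The closest finite-sample work is Kong & Valiant (2017). They bounded the Wasserstein error for arbitrary bounded spectra, and observed that $k$ atoms can be estimated consistently when $n\gg p^{1-2/(2k-1)}$. Their bounds do not adapt to the gaps or multiplicities of the spectrum. The lower bounds known to us concern particular problems, such as testing sphericity (Cai & Ma 2013; Onatski, Moreira & Hallin 2013) or estimating one moment (Li, Nguyen & Woodruff 2014).

More is known in two neighbouring models. For finite mixtures, optimal rates and comparisons between statistical distance and moments appear in Heinrich & Kahn (2018), Wu & Yang (2020), Doss *et al.* (2023) and Gassiat & Naulet (2026). For quantum states, Bakshi, Singh & Tan (2026) attain the optimal worst-case sample complexity of spectrum estimation. The lower-bound arguments for mixtures use independent draws from the mixture, and sample eigenvalues have no such structure.

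Our benchmark is the set of spectra that cannot be told apart from the true one. Under a fourth-moment condition, and for eigenvalues in $[\sigma,1]$, we show that one estimator falls in this set with high probability, at the following cost in sample size.

(i) For a spectrum of order $k$ and arbitrary $n$ and $p$, the cost is a constant times $k^6$.

(ii) For an arbitrary spectrum, the cost is a constant times $\max(1,n/p)$.

The constants depend only on $\sigma$, the moment bound and the confidence level. Colliding atoms, vanishing weights and isolated spikes are all covered. Case (ii) also covers every sequence of spectra in $[\sigma,1]$ when $p/n$ has a positive limit, whether or not the limiting PSD is discrete.

To our knowledge this is the first optimality theorem for the problem that holds at each individual spectrum and for all metric losses at once. It rests on an explicit quantity which, in the same two cases, equals the sample size needed to distinguish two given spectra, up to constants. For fixed atoms and weights bounded below it yields the rate $(1+p/n)^{k-1}/\sqrt{np}$ whenever this tends to zero. That rate is $1/n$ in the proportional case, and we show that it cannot be improved.

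Section 2 corrects the sample characteristic polynomial. Section 3 defines the estimator and proves the main theorem. Section 4 gives explicit rates for the parameters in (1), and Section 5 deals with an unknown order.

## 2. Sample covariance matrices and characteristic polynomials

We use two assumptions, in which $\|\cdot\|_F$ is the Frobenius norm.

**Assumption (a).** The vectors $\mathbf x_i$ are i.i.d., and for some $\kappa\ge1$ and all complex matrices $\mathbf A$,

$$\mathrm E\,|\mathbf x_1^*\mathbf A\mathbf x_1-\operatorname{tr}\mathbf A\Sigma|^2\le\kappa\|\mathbf A\|_F^2 .$$

**Assumption (b).** All spectra under consideration have entries in $[\sigma,1]$, where $0<\sigma<1$.

In the model of Bai *et al.* (2010), $\mathbf x_1=\Sigma^{1/2}\mathbf w$, where $\mathbf w$ has i.i.d. standardized entries with fourth absolute moment $\mu_4$. Expanding the quadratic form shows that (a) then holds with $\kappa=1+\mu_4$ when $\|\Sigma\|\le1$.

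Throughout, $c$ and $C$ are positive constants that depend on $\sigma$ only. We write $(n)_m=n(n-1)\cdots(n-m+1)$, and recall that $(n)_m\ge(n/e)^m$ for $m\le n$. The divided difference of $f$ at distinct points is

$$f[y_1,\dots,y_m]=\sum_i\frac{f(y_i)}{\prod_{j\ne i}(y_i-y_j)}.$$

For a real polynomial it equals $f^{(m-1)}/(m-1)!$ at some point of their convex hull.

To a spectrum $s$ we attach the functions

$$\chi_s(z)=\prod_{i=1}^p(z-s_i),\qquad V_s(z)=\sum_{i=1}^p\frac1{|z-s_i|^2}\in(0,\infty],\qquad z\in\mathbb C .$$

Let $e_m(\mathbf A)$ be the sum of the principal $m\times m$ minors of $\mathbf A$, that is, the $m$th elementary symmetric function of its eigenvalues. Put

$$\hat E(z)=\sum_{m=0}^{\min(n,p)}(-1)^m\frac{n^m}{(n)_m}\,e_m(\mathbf S_n)\,z^{-m},\qquad
\hat\chi(z)=\begin{cases}z^p\hat E(z),&p\le n,\\ z^p\exp\{[\log\hat E(z)]_n\},&p>n.\end{cases}\tag{2}$$

Here $[\,\cdot\,]_n$ truncates the expansion in powers of $1/z$ after the term in $z^{-n}$, and we set $\hat\chi(0)=0$ when $p>n$. The function $\hat\chi$ depends only on the sample eigenvalues.

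The correction $n^m/(n)_m$ is classical (van der Vaart 1965), and undoes a finite free multiplicative convolution (Marcus, Spielman & Srivastava 2022). The next lemma uses the expansion of a U-statistic (Hoeffding 1948). Bordenave, Chafaï & García-Zelada (2022) made a similar second-moment calculation for matrices with i.i.d. entries.

**Lemma 1.** *Under Assumption (a) there is a random rational function $\xi$, vanishing at infinity and with poles only at the $s_i$, such that*

$$\hat E(z)=z^{-p}\chi_s(z)\{1+\xi(z)\}\tag{3}$$

*holds exactly if $p\le n$, and up to $O(z^{-n-1})$ as $z\to\infty$ if $p>n$. Moreover,*

$$\mathrm E|\xi(z)|^2\le\frac{2e\kappa V_s(z)}n\qquad\text{whenever the right side is at most }1.\tag{4}$$

**Proof of Lemma 1.** Assumption (a) is unitarily invariant, so we may take $\Sigma$ diagonal. Let $\mathbf X_i=\mathbf x_i\mathbf x_i^*$, $\mathbf Z_i=\mathbf X_i-\Sigma$ and $\mathbf R=(z-\Sigma)^{-1}$.

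Define a linear map $\mathcal U$ on polynomials of degree at most $n$ in the entries of a matrix $\mathbf A$ by

$$\mathcal U[\ell_1\cdots\ell_m]=\frac1{(n)_m}\sum_{i_1,\dots,i_m\ \mathrm{distinct}}\ell_1(\mathbf X_{i_1})\cdots\ell_m(\mathbf X_{i_m}),$$

where the $\ell_t$ are coordinate functions. By expanding products, the same formula holds for affine functions $\ell_t$.

The symmetric multilinear form associated with $e_m$ is

$$\mathcal E_m(\mathbf A_1,\dots,\mathbf A_m)=\frac1{m!}\sum_{l_1,\dots,l_m\ \mathrm{distinct}}\det\big[(\mathbf A_t)_{l_tl_u}\big]_{t,u\le m}.$$

It vanishes when two arguments are the same rank-one matrix. Hence $\mathcal U[e_m]=e_m(n\mathbf S_n)/(n)_m$. For $m\le\min(n,p)$ put

$$\xi_m(z)=\mathcal U\big[e_m\{\mathbf R(\mathbf A-\Sigma)\}\big]=\binom nm^{-1}\sum_{i_1<\dots<i_m}\mathcal E_m(\mathbf R\mathbf Z_{i_1},\dots,\mathbf R\mathbf Z_{i_m}),$$

and let $\xi=\sum_{m=1}^{\min(n,p)}(-1)^m\xi_m$. Now apply $\mathcal U$ to the identity

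$$\sum_{m=0}^p(-1)^me_m(\mathbf A)z^{-m}=z^{-p}\chi_s(z)\sum_{m=0}^p(-1)^me_m\{\mathbf R(\mathbf A-\Sigma)\},$$

both sides of which equal $z^{-p}\det(z-\mathbf A)$. This gives (3) when $p\le n$. When $p>n$, apply $\mathcal U$ only to the coefficients of $1,z^{-1},\dots,z^{-n}$. Terms with $m>n$ do not contribute to these, since $\mathbf R=O(1/z)$.

The coefficients of the multilinear form $\mathcal E_m(\mathbf R\,\cdot,\dots,\mathbf R\,\cdot)$ have squared moduli summing to

$$\frac1{m!}\sum_{l_1,\dots,l_m\ \mathrm{distinct}}\prod_t|z-s_{l_t}|^{-2}\le\frac{V_s(z)^m}{m!}.$$

By Assumption (a), the covariance operator of $\mathbf Z_1$ has norm at most $\kappa$. That of $\mathbf Z_1\otimes\dots\otimes\mathbf Z_m$ is its $m$th tensor power, and has norm at most $\kappa^m$. Terms with different index sets $\{i_1,\dots,i_m\}$ are orthogonal, so

$$\mathrm E|\xi(z)|^2\le\sum_{m=1}^{\min(n,p)}\frac{\{\kappa V_s(z)\}^m}{(n)_m}\le\sum_{m\ge1}\Big\{\frac{e\kappa V_s(z)}n\Big\}^m .$$

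This proves (4). □

## 3. Estimation of the population spectrum

Let the model $\mathcal S$ be any compact set of spectra that contains the true one. Two examples are the set of all spectra with entries in $[\sigma,1]$, and its subset $\mathcal S_k$ of spectra of order at most $k$. We score a candidate $s'$ by

$$\hat N(s')=\inf\big\{V_{s'}(z):\ |\hat\chi(z)/\chi_{s'}(z)-1|>1/3\big\},$$

and define

$$\hat s\in\arg\max_{s'\in\mathcal S}\hat N(s').\tag{5}$$

Here and below, infima run over points $z$ that are not entries of the spectra involved, and $\inf\emptyset=\infty$. The score is jointly upper semicontinuous in $s'$ and the data. The maximum is therefore attained, and a measurable maximizer exists (Brown & Purves 1973). Apart from the choice of $\mathcal S$, the estimator has no tuning parameter.

Let $P_s^n$ be the law of $n$ independent real $N(0,\mathbf O\operatorname{diag}(s)\mathbf O^\top)$ vectors, averaged over one Haar-distributed orthogonal matrix $\mathbf O$. Let $D_n(s,s')$ be the total variation distance between $P_s^n$ and $P_{s'}^n$, with $D_0=0$. For a measurable pseudo-metric $L$ on spectra, put

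$$\omega_n(s)=\sup\{L(s,s'):\ s'\in\mathcal S,\ D_n(s,s')\le1/2\}.$$

This is a local modulus of continuity in the sense of Donoho & Liu (1991) and Cai & Low (2015). For instance, $L$ may be a Wasserstein distance between PSDs, or the error in any functional of the spectrum.

### 3.1. Optimality of $\hat s$

**Theorem 1.** *Let Assumptions (a) and (b) hold, let the true spectrum $s\in\mathcal S$ have order $k$, and put*

$$n_*=\max\{n/k^6,\ \min(n,p)\}.$$

*For all $n,p\ge1$ and $0<\alpha<1$ there is an event of probability at least $1-\alpha$ on which the following hold.*

(i) *For every $n'\ge1$,*

$$D_{n'}(\hat s,s)\le C\sqrt{\frac{\kappa\,n'}{\alpha\,n_*}}.$$

(ii) *With $n'=\lfloor c\alpha n_*/\kappa\rfloor$, we have $L(\hat s,s)\le\omega_{n'}(s)$ for every $L$.*

*Conversely, fix $L$, $n'$ and $0\le r<\omega_{n'}(s)/2$. There is $s'\in\mathcal S$ such that every estimator based on $n'$ real Gaussian observations has loss greater than $r$ with probability at least $1/4$, for some covariance matrix with spectrum $s$ or $s'$.*

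The converse applies even to estimators that are told the spectrum is $s$ or $s'$.

The proof passes through the deterministic quantity

$$N(s,s')=\inf\Big\{V_s(z)+V_{s'}(z):\ \Big|\operatorname{Log}\frac{\chi_{s'}(z)}{\chi_s(z)}\Big|\ge1\Big\},\tag{6}$$

where Log is the principal logarithm. If $\hat\chi/\chi_s$ and $\hat\chi/\chi_{s'}$ are both within $1/3$ of $1$ at $z$, the logarithm in (6) has modulus at most $2\log(3/2)<1$. Consequently,

$$N(s,s')\ge\min\{\hat N(s),\hat N(s')\}.\tag{7}$$

Call $s$ *$(k,v)$-grouped* if its entries can be split into $k$ non-empty groups, of sizes $p_j$, such that the $j$th group lies within $\sqrt{p_j/v}$ of a real centre $a_j$. This property persists when $v$ decreases. A spectrum of order $k$ is $(k,v)$-grouped for all $v>0$. Every spectrum is $(1,v)$-grouped for $v\le p$, with centre $0$.

**Proposition 1.** *Under Assumptions (a) and (b), if the true spectrum $s$ is $(k,v)$-grouped, then*

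$$\Pr\{\hat N(s)<v/81\}\le550\,\kappa k^3v/n .$$

**Proposition 2.** *Under Assumption (b), if $s$ is $(k,v)$-grouped and $N(s,s')\ge v$, then for all $n$,*

$$D_n(s,s')\le C\sqrt{k^3n/v}.$$

The spectrum $s'$ in Proposition 2 may have any order.

**Proof of Proposition 1.** We may assume that the stated bound is less than $1$. Let $\rho_j=\sqrt{p_j/v}$. Let $\Gamma$ be the boundary of the union of the discs $|\zeta-a_j|<2\rho_j$, and $\Gamma_j$ its part on the $j$th circle. On $\Gamma$ we have $V_s\le kv$.

The poles of $\xi$ lie inside these discs and $\xi(\infty)=0$. If $|z-a_j|\ge4\rho_j$ for all $j$, Cauchy's formula therefore gives

$$|\xi(z)|=\Big|\frac1{2\pi i}\oint_\Gamma\frac{\xi(\zeta)}{z-\zeta}\,d\zeta\Big|\le\Xi:=\sum_{j=1}^k\frac1{4\pi\rho_j}\int_{\Gamma_j}|\xi(\zeta)|\,|d\zeta| .$$

By (4) and Minkowski's inequality, $\mathrm E\,\Xi^2\le2e\kappa k^3v/n$. Hence $\Pr(\Xi>1/10)\le550\kappa k^3v/n$. Suppose from now on that $\Xi\le1/10$.

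(i) Let $p\le n$. By (3), $\hat\chi/\chi_s=1+\xi$. A point with $|\xi(z)|>1/3$ must satisfy $|z-a_j|<4\rho_j$ for some $j$, and then $V_s(z)\ge p_j/(5\rho_j)^2=v/25$.

(ii) Let $p>n$. Since $v\le n<p$, we may run the argument above with $k=1$, $a_1=0$ and $\rho=\sqrt{p/v}\ge1$. On $|z|\ge4\rho$ the function $\log(1+\xi)=\sum_{j\ge1}c_jz^{-j}$ is bounded by $1/9$, so $|c_j|\le(4\rho)^j/9$. By (2) and (3),

$$\frac{\hat\chi(z)}{\chi_s(z)}=\exp\Big\{\sum_{j\le n}c_jz^{-j}+\sum_{j>n}\frac{\operatorname{tr}\Sigma^j}{jz^j}\Big\}.$$

As $\operatorname{tr}\Sigma^j\le p\le n\rho^2$, the exponent has modulus at most $1/9+\sum_{j\ge2}8^{-j}<1/7$ when $|z|\ge8\rho$. There the ratio is within $1/3$ of $1$. When $|z|<8\rho$ we have $V_s(z)\ge v/81$. □

### 3.2. Total variation between two spectra

To prove Proposition 2 we move one spectrum to the other along a path on which the power of a test changes at a rate given by one divided difference. We first bound such divided differences on average.

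Let $0\le\phi\le1$ be a test based on a real $p\times n$ data matrix $\mathbf X$. Replacing $\phi(\mathbf X)$ by the Haar average of $\phi(\mathbf O\mathbf X)$ does not change $\int\phi\,dP^n_s$, so we take $\phi$ invariant. Its expectation $F(\Sigma)$ under independent $N(0,\Sigma)$ columns is a smooth, orthogonally invariant function of $\Sigma>0$, and $F(\operatorname{diag}s)=\int\phi\,dP_s^n$.

**Lemma 2.** *Let $\Sigma$ be diagonal with entries in $[\sigma,1]$, and let $M$ of these entries, $y_1,\dots,y_M$, be distinct. Put $g(y_i)=\partial F/\partial y_i$. Then for $1\le m\le M$,*

$$\sum_{i_1,\dots,i_m\ \mathrm{distinct}}g[y_{i_1},\dots,y_{i_m}]^2\le\frac m2\,\sigma^{-2m}\prod_{j=0}^{m-1}(n+2j).\tag{8}$$

**Proof of Lemma 2.** View the $m$th derivative $\nabla^mF$ as a multilinear form on symmetric matrices with the Frobenius inner product. We claim that its Hilbert–Schmidt norm satisfies

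$$\|\nabla^mF(\Sigma)\|^2\le\sigma^{-2m}\,2^{-m}m!\prod_{j=0}^{m-1}(n+2j).\tag{9}$$

The claim does not use invariance. The map $\mathbf A\mapsto\Sigma^{-1/2}\mathbf A\Sigma^{-1/2}$ has norm at most $1/\sigma$, so after whitening it is enough to treat $\Sigma=\mathbf I$ without the factor $\sigma^{-2m}$.

Differentiating the Gaussian density with respect to $\Sigma$ in the direction $\mathbf A$ amounts to applying $\frac12\sum_{a\le n}\sum_{i,j}A_{ij}\partial_{X_{ia}}\partial_{X_{ja}}$. Let $\mathbf T\in(\mathbb R^p)^{\otimes2m}$ belong to the $m$th tensor power of the space of symmetric matrices, and let $\Omega=\mathbf I_n^{\otimes m}\in(\mathbb R^n)^{\otimes2m}$. Then

$$\langle\mathbf T,\nabla^mF\rangle=2^{-m}\,\mathrm E\{\phi(\mathbf X)\langle\mathbf T\otimes\Omega,\mathrm{He}_{2m}(\mathbf X)\rangle\},$$

where $\mathrm{He}_{2m}$ is the Hermite tensor of order $2m$ on $\mathbb R^p\otimes\mathbb R^n$. By orthogonality of Hermite polynomials,

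$$\mathrm E\langle\mathbf T\otimes\Omega,\mathrm{He}_{2m}(\mathbf X)\rangle^2=\sum_\tau\langle\mathbf T,\tau\mathbf T\rangle\langle\Omega,\tau\Omega\rangle\le\|\mathbf T\|^2\sum_\tau\langle\Omega,\tau\Omega\rangle .$$

Here $\tau$ runs over permutations of the $2m$ factors, and we used $\langle\Omega,\tau\Omega\rangle\ge0$. Each pairing of the factors arises from $2^mm!$ permutations. By Wick's formula the last sum is thus $2^mm!\,\mathrm E\|\mathbf w\|^{2m}$, with $\mathbf w\sim N(0,\mathbf I_n)$. Since $\mathrm E\|\mathbf w\|^{2m}=\prod_{j<m}(n+2j)$, the Cauchy–Schwarz inequality gives (9).

Now vary only the $M\times M$ block $\mathbf A$ of $\Sigma$, near $\mathbf Y=\operatorname{diag}(y)$. Power sums are local coordinates on simple spectra, so $F=\Psi(\operatorname{tr}\mathbf A,\dots,\operatorname{tr}\mathbf A^M)$ for a smooth $\Psi$. At the points $y_i$, $g$ agrees with the polynomial $\sum_j(\partial_j\Psi)\,jx^{j-1}$.

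Let $m\ge3$, and let $\mathbf E_1,\dots,\mathbf E_m$ be the symmetric adjacency matrices of the edges of a cycle through distinct indices $i_1,\dots,i_m$. Expand $\operatorname{tr}(\mathbf Y+\sum t_l\mathbf E_l)^j$ over closed walks. A closed walk that uses some edge, and no edge twice, goes once round the cycle. Thus the only non-constant square-free monomial in the $t_l$ is $t_1\cdots t_m$. Counting orientations, starting times and holding times, its coefficient is

$$2j\sum_{d_1+\dots+d_m=j-m}y_{i_1}^{d_1}\cdots y_{i_m}^{d_m}=2\,(jx^{j-1})[y_{i_1},\dots,y_{i_m}].$$

Only the linear term of the Taylor expansion of $\Psi$ can produce this monomial. Hence

$$\nabla^mF(\mathbf E_1,\dots,\mathbf E_m)=2g[y_{i_1},\dots,y_{i_m}].$$

The matrices $\mathbf E/\sqrt2$ belonging to different edges are orthonormal. So each unoriented cycle contributes $4\,m!\,2^{-m}g[y_{i_1},\dots,y_{i_m}]^2$ to the left side of (9), and different cycles use different entries of the tensor. Each cycle corresponds to $2m$ tuples, and (8) follows.

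For $m=2$, the same expansion with the single edge $\{i,j\}$ gives $\nabla^2F(\mathbf E,\mathbf E)=2g[y_i,y_j]$. Thus $\sum_{i<j}g[y_i,y_j]^2\le\|\nabla^2F\|^2$, which gives (8). The case $m=1$ is immediate from (9). □

For vectors $y,y'\in I^M$, where $I$ is a compact interval, define

$$T_q(y,y')=\sup\Big|\sum_if(y'_i)-\sum_if(y_i)\Big| .$$

The supremum is over polynomials $f$ whose derivative is monic of degree $q-1$ with all roots in $I$. The path in the next lemma is made of curves on which the first few power sums are constant. Such level sets were studied by Arnold (1986).

**Lemma 3.** *Let $y,y'\in I^M$ be strictly increasing. There is a piecewise smooth path from $y$ to $y'$ through strictly increasing vectors, monotone in each coordinate, with the following property. Its time interval splits into phases $q=M,\dots,1$, and phase $q$ has length at most $T_q(y,y')$. At all but finitely many times of phase $q$ there are a sign and indices $j_1<\dots<j_q$ such that, for every function $h$,*

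$$\sum_i\dot y_i\,h(y_i)=\pm h[y_{j_1},\dots,y_{j_q}].\tag{10}$$

**Proof of Lemma 3.** At the current position, call $i$ unfinished if $y_i\ne y_i'$. Its direction is the sign of $y_i'-y_i$, and its segment is the closed interval between $y_i$ and $y'_i$. List the unfinished indices in increasing order, and split the list into maximal runs of equal direction. Suppose there are $q$ runs. If $i<j$ have opposite directions, the segment of $i$ lies strictly to the left of that of $j$. Hence the runs occupy disjoint intervals, in order.

Select the largest index of each run directed to the right, and the smallest index of each run directed to the left. Call these $j_1<\dots<j_q$, and let $\epsilon$ be the direction of the last run. Keep the other coordinates fixed and solve

$$\dot y_{j_l}=\epsilon\Big/\prod_{l'\ne l}(y_{j_l}-y_{j_{l'}}),\qquad l=1,\dots,q.$$

This gives (10) with sign $\epsilon$. The velocity of $y_{j_l}$ has sign $\epsilon(-1)^{q-l}$, so it points towards the target. Because the segments are compact and disjoint, the speeds are bounded above and below, and some coordinate finishes in finite time. We then select again. At most $M$ such stages occur.

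The difference $y_{i+1}-y_i$ can decrease only when $y_i$ moves right or $y_{i+1}$ moves left. In either case our selection ensures $y_i\le y_i'<y_{i+1}'\le y_{i+1}$. Strict ordering is therefore preserved.

The number of runs never increases, and it drops whenever a run is exhausted. Let phase $q$ be the period with exactly $q$ runs. At its start, choose $f$ so that $f'$ is monic of degree $q-1$, with one root between each two consecutive runs. Then

$$J=\epsilon\sum_i\int_{y_i}^{y_i'}f'(x)\,dx$$

is a sum of non-negative terms throughout the phase, and $\dot J=-1$ by (10). In all earlier phases $\dot J=0$, since a divided difference of $f'$ at more than $q$ points vanishes. So the length of phase $q$ is at most the value of $J$ at the start of the whole path. That value is at most $T_q(y,y')$. □

**Lemma 4.** *Let $s'$ be obtained from $s$ by replacing $M$ entries $y\in I^M$ with $y'\in I^M$, where $I\subset[\sigma,1]$. Let $\ell>0$ satisfy $\ell\ge|I|$ and $T_q(y,y')\le\ell^q$ for $1\le q\le M$. Then*

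$$D_n(s,s')\le C\ell\sqrt{n/M}.$$

**Proof of Lemma 4.** Put

$$u=M/\ell^2,\qquad \beta_m=\frac4\sigma\sqrt{\frac{n+m}u},\qquad m_0=\lfloor\sigma^2u/512\rfloor .$$

If $m_0<4n$ the assertion is trivial. Otherwise $m_0\ge4$ and $\beta_m\le1/4$ for $m\le m_0$. We may also assume $|I|>0$.

Consider any point of $I^M$ with distinct coordinates, and a uniformly random ordering $i_1,\dots,i_M$ of the indices. Lemma 2 and the bound $(M)_m\ge(M/e)^m$ give

$$\mathrm E\,|g[y_{i_1},\dots,y_{i_m}]|\le(\beta_m/\ell)^m,\qquad m\le M.\tag{11}$$

Let $m_1=\min(M,m_0-1)$, and average Newton's interpolation polynomial over the ordering:

$$G(x)=\mathrm E\sum_{m=1}^{m_1}g[y_{i_1},\dots,y_{i_m}]\prod_{l<m}(x-y_{i_l}).$$

By (11), every divided difference of $G$ at $q$ points of $I$ has modulus at most

$$B_q=\ell^{-q}\sum_{m=q}^{m_1}\binom{m-1}{q-1}\beta_m^m .$$

If $m_1=M$, then $G=g$ at every $y_j$. Otherwise $m_0=m_1+1\le M$. For a given ordering, the interpolation error at $y_j$ is zero when $j\in\{i_1,\dots,i_{m_1}\}$, and is $g[y_{i_1},\dots,y_{i_{m_1}},y_j]\prod_{l\le m_1}(y_j-y_{i_l})$ for other $j$. Summing over $j$ and using (11), we obtain in both cases

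$$\max_j|g(y_j)-G(y_j)|\le M(4\ell)^{-m_0}|I|^{m_0-1}.$$

Suppose first that $y$ and $y'$ are strictly increasing, and follow the path of Lemma 3. In phase $q$,

$$\dot F=\sum_i\dot y_i\,g(y_i)=\pm G[y_{j_1},\dots,y_{j_q}]+\sum_i\dot y_i\{g(y_i)-G(y_i)\},$$

where $g$ and $G$ are formed at the current point. The coordinates travel a total distance of at most $M|I|$. Therefore

$$|F(\operatorname{diag}s)-F(\operatorname{diag}s')|\le\sum_{q=1}^MB_qT_q(y,y')+M^2\Big(\frac{|I|}{4\ell}\Big)^{m_0}.$$

Both sides are continuous and symmetric in the entries of $y$ and in those of $y'$, so the inequality holds for all $y,y'\in I^M$.

Since $\beta_m\le m\beta_1$ and $\beta_m\le1/4$, the first term is at most

$$\sum_{m\le m_1}2^{m-1}\beta_m^m\le\beta_1\sum_{m\ge1}m2^{1-m}=4\beta_1\le C\sqrt{n/u}.$$

Since $m_0\ge4$ and $|I|\le\min(1,\ell)$, the second is at most $M^2\ell^{-4}4^{-m_0}=u^24^{-m_0}\le Cu^{-1/2}$. Taking the supremum over $\phi$ finishes the proof. □

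The last lemma obtains the hypothesis of Lemma 4 from (6).

**Lemma 5.** *Let $s$ be $(k,v)$-grouped and $N(s,s')\ge v$. Put $r_j=20\sqrt{kp_j/v}$. Let $I$ be a connected component of $\bigcup_j[a_j-r_j,a_j+r_j]$, and $\Gamma_I$ the circle with diameter $I$. Then $s$ and $s'$ have the same number of entries in $I$, and every polynomial $f$ satisfies*

$$\Big|\sum_{s_i'\in I}f(s_i')-\sum_{s_i\in I}f(s_i)\Big|\le\frac{|I|}2\max_{\Gamma_I}|f'|.\tag{12}$$

**Proof of Lemma 5.** We first show that $V_s(z)\le v/300$ implies $V_{s'}(z)<v/2$. Suppose not. Move $z$ vertically away from the real axis, which decreases both functions, until it reaches a point $z_1$ with $V_{s'}(z_1)=v/2$. Continue to the point $z_2$ with $(\Im z_2)^2=(\Im z_1)^2+300/v$. Then

$$\Big|\frac{\chi_{s'}(z_2)}{\chi_{s'}(z_1)}\Big|^2=\prod_i\Big(1+\frac{300/v}{|z_1-s_i'|^2}\Big)\ge151,\qquad\Big|\frac{\chi_s(z_2)}{\chi_s(z_1)}\Big|^2\le e^{300V_s(z_1)/v}\le e .$$

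At both points $V_s+V_{s'}<v$, so (6) gives $e^{-1}<|\chi_{s'}/\chi_s|<e$. It follows that $151\le e^5$, which is false.

On $\Gamma_I$ we have $|z-a_j|\ge r_j$ for all $j$, hence $V_s\le v/19^2$. By the first step $V_s+V_{s'}<v$ there. Thus $\Lambda=\operatorname{Log}(\chi_{s'}/\chi_s)$ is holomorphic near $\Gamma_I$, with $|\Lambda|<1$. The residue theorem and integration by parts give

$$\sum_{s_i'\in I}f(s_i')-\sum_{s_i\in I}f(s_i)=\frac1{2\pi i}\oint_{\Gamma_I}f\Lambda'\,dz=-\frac1{2\pi i}\oint_{\Gamma_I}f'\Lambda\,dz .$$

This proves (12), and $f=1$ gives the equality of counts. □

**Proof of Proposition 2.** Let a component $I$ in Lemma 5 contain $k_I$ groups, with $M_I$ entries in all. By the Cauchy–Schwarz inequality, $|I|\le40\sqrt{kk_IM_I/v}$. The counts agree in each component, so every entry of $s'$ lies in some component.

By (12), the entries of $s$ and $s'$ in $I$ satisfy $T_q\le|I|^q$ for all $q$. Replace them one component at a time, applying Lemma 4 to the interval $I\cap[\sigma,1]$ with $\ell=|I|$. This gives

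$$D_n(s,s')\le C\sum_I\sqrt{kk_In/v}\le C\sqrt{k^3n/v}.\qquad\square$$

### 3.3. Proof of the main theorem and a consequence for testing

**Proof of Theorem 1.** By (5) and (7), $N(s,\hat s)\ge\hat N(s)$. If $n_*=n/k^6$, apply Proposition 1 with $v=\alpha n/(550\kappa k^3)$. Otherwise apply it with one group and $v=\alpha\min(n,p)/(550\kappa)$. In either case $N(s,\hat s)\ge v/81$ with probability at least $1-\alpha$. Proposition 2, with $v/81$ in place of $v$, then gives (i).

For $c$ small enough, (i) gives $D_{n'}(\hat s,s)\le1/2$ at the value of $n'$ in (ii). As $\hat s\in\mathcal S$, assertion (ii) follows.

The converse is Le Cam's two-point argument. Choose $s'\in\mathcal S$ with $D_{n'}(s,s')\le1/2$ and $L(s,s')>2r$. For any estimator $\tilde s$, the events $\{L(\tilde s,s)\le r\}$ and $\{L(\tilde s,s')\le r\}$ are disjoint. Their probabilities under $P_s^{n'}$ and $P_{s'}^{n'}$ respectively therefore sum to at most $3/2$. One of them is at most $3/4$, and this remains true for some fixed value of $\mathbf O$. □

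**Corollary 1.** *Let $s\ne s'$ satisfy Assumption (b), let $s$ have order $k$, and write $N=N(s,s')$. The least sample size $n_0$ with $D_{n_0}(s,s')>1/2$ satisfies*

$$c\max\{N/k^3,\ \min(N,p)\}\le n_0\le C(N+1).$$

**Proof of Corollary 1.** For the lower bound, apply Proposition 2 with $v=N$, and again with one group and $v=\min(N,p)$.

For the upper bound, choose $z$ admissible in (6) with $V_s(z)+V_{s'}(z)<N+1$. The events $|\hat\chi(z)/\chi_s(z)-1|\le1/3$ and $|\hat\chi(z)/\chi_{s'}(z)-1|\le1/3$ are disjoint. When $n\ge C(N+1)$, each has probability greater than $3/4$ under its own spectrum. This follows from Lemma 1 and Chebyshev's inequality if $p\le n$, and from Proposition 1 with $k=1$ and $v=81(N+1)$ if $p>n$. □

## 4. Explicit rates for a PSD of finite order

We now evaluate the attainable accuracy for the parameters in (1). Fix $v>0$, which plays the role of a sample size. The *clusters* are the connected components of

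$$\bigcup_{j=1}^k\Big[a_j-\sqrt{p_j/v},\ a_j+\sqrt{p_j/v}\Big].$$

For an atom $a_i$ in a cluster $I$, put

$$\varepsilon_i=\frac{|I|}{p_i}\prod_{a_j\in I,\ j\ne i}\frac{|I|^2}{(a_i-a_j)^2}.\tag{13}$$

Let $\gamma_i=\min_{j\ne i}|a_i-a_j|$ if $I$ contains another atom, and $\gamma_i=\infty$ otherwise. Products of gaps of this kind are familiar from super-resolution (Batenkov, Goldman & Yomdin 2021).

**Theorem 2.** *Let Assumptions (a) and (b) hold, and suppose that $\varepsilon_i\le\gamma_i/(8k^3)$ for all $i$.*

(i) *Take $\mathcal S=\mathcal S_k$. With probability at least $1-C\kappa k^4v/n$, the estimate $\hat s$ has order exactly $k$, and its atoms and multiplicities satisfy*

$$|\hat a_i-a_i|\le2k\varepsilon_i,\qquad|\hat p_i-p_i|\le C_k\,p_i\varepsilon_i/\gamma_i,\qquad i=1,\dots,k,$$

*where $C_k$ depends only on $k$.*

(ii) *Suppose also that $a_k+2\varepsilon_k\le1$. There is a spectrum $s'$ of order $k$, with atoms $b_1<\dots<b_k$, such that*

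$$\tfrac23\varepsilon_i\le b_i-a_i\le2\varepsilon_i\quad\text{for all }i,\qquad D_n(s,s')\le C\sqrt{k^5n/v}.$$

*Hence, if $n\le cv/k^5$, no estimator of the $i$th atom has error less than $\varepsilon_i/3$ with probability greater than $3/4$ under all real Gaussian laws with spectrum $s$ or $s'$.*

**Proof of Theorem 2.** We work in one cluster $I$ at a time. Let $\ell=|I|$, label its atoms $a_1,\dots,a_r$, and put $P(x)=\prod_{j\le r}(x-a_j)$. Then $\varepsilon_i=\ell^{2r-1}/\{p_iP'(a_i)^2\}$, and $\gamma_i\le\ell$ if $r\ge2$.

Both parts use the following observation. Suppose that

$$Q(x)=P(x)\Big\{1-\sum_{j\le r}\frac{d_j}{x-a_j}\Big\},\qquad|d_j|\le k\varepsilon_j.\tag{14}$$

On the disc $|x-a_i|\le2k\varepsilon_i\le\gamma_i/4$, the terms with $j\ne i$ have total modulus at most $1/6$. On its boundary the $i$th term has modulus at most $1/2$. By Rouché's theorem, $Q$ has exactly one root $b_i$ in each of these disjoint discs. For $j\ne i$, both $|b_i-a_j|$ and $|b_i-b_j|$ are at least $|a_i-a_j|/2$. So the polynomial $f_i(x)=\prod_{j\ne i}(x-a_j)(x-b_j)$ satisfies

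$$|f_i(b_i)|\ge4^{1-r}P'(a_i)^2,\qquad\frac{f_i(a_i)}{f_i(b_i)}=\prod_{l=1}^{2r-2}(1+\theta_l),\quad|\theta_l|\le\frac{2|b_i-a_i|}{\gamma_i}.\tag{15}$$

(i) By Proposition 1 and (7), $N(s,\hat s)\ge400kv$ with the stated probability. The components in Lemma 5, applied with $400kv$ in place of $v$, are our clusters. Hence the counts agree in each cluster. Moreover, for monic $f$ of degree $d\le2k$ with all roots in $I$,

$$\Big|\sum_{\hat s_l\in I}f(\hat s_l)-\sum_{i\le r}p_if(a_i)\Big|\le k\ell^d.\tag{16}$$

We claim that $\hat s$ has at least $r$ atoms in $I$. For $r=1$ this follows from the counts. If it failed for some $r\ge2$, a monic $Q$ of degree $r-1$ with roots in $I$ would vanish at all those atoms. Then (16) gives $\sum p_iQ(a_i)^2\le k\ell^{2r-2}$. But $\sum Q(a_i)/P'(a_i)=1$, so $|Q(a_i)|\ge|P'(a_i)|/k$ for some $i$. For this $i$ we get $\varepsilon_i\ge\ell/k^3$, contrary to the hypothesis.

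Since $\hat s\in\mathcal S_k$, it has exactly $r$ atoms in $I$. Let $Q$ now be the monic polynomial with these roots. Applying (16) to $QP/(x-a_i)$ gives $|Q(a_i)/P'(a_i)|\le k\varepsilon_i$. By partial fractions $Q$ has the form (14), which proves the bound for $\hat a_i=b_i$.

If $r=1$, then $\hat p_i=p_i$. If $r\ge2$, (16) gives $|\hat p_if_i(b_i)-p_if_i(a_i)|\le k\ell^{2r-2}$. Dividing by $|f_i(b_i)|$ and using (15) bounds $|\hat p_i-p_i|$ by a multiple of $p_i\varepsilon_i/\ell+p_i\varepsilon_i/\gamma_i$, as required.

(ii) Take $d_j=\varepsilon_j$ in (14). Each root $b_i$ is real, being the only root in its disc, and satisfies $|\varepsilon_i/(b_i-a_i)-1|\le1/6$. This gives the bounds on $b_i-a_i$.

The order of the atoms is preserved. If $r\ge2$, this holds because $2\varepsilon_i<\gamma_i$. If $r=1$, then $b_i-a_i=2/\sqrt{p_iv}$, whereas atoms in different clusters are more than $2/\sqrt v$ apart.

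Since $Q(a_i)=-\varepsilon_iP'(a_i)$, there are real numbers $w_i$ such that, for all $f$,

$$\ell^{2r-1}f[a_1,\dots,a_r,b_1,\dots,b_r]=\sum_iw_if(b_i)-\sum_ip_if(a_i).\tag{17}$$

Taking $f=1$ gives $\sum w_i=\sum p_i=:M$. If $r\ge2$, taking $f=f_i$ and using (15) gives $w_i\ge3p_i/4$, and also $p_i\ge\ell/\varepsilon_i\ge8$. Thus $w_i\ge1$ in all cases. Round each $w_i$ up or down to a positive integer $p_i'$, keeping the sum equal to $M$. Let $s'$ have atoms $b_i$ with multiplicities $p_i'$.

The convex hull $I'$ of these $a_i$ and $b_i$ lies in $[\sigma,1]$ and has length at most $2\ell$. Let $f'$ be monic of degree $q-1$ with roots in $I'$, and normalize $f(a_1)=0$. The left side of (17) is zero if $q<2r-1$. Otherwise its modulus is at most

$$\ell^{2r-1}\binom{q-1}{2r-2}(2\ell)^{q-2r+1}\le(4\ell)^q.$$

Rounding adds at most $k(2\ell)^q$. Hence $T_q\le(6k\ell)^q$ for every $q$. Since $\ell\le2\sqrt{kM/v}$, Lemma 4 bounds the effect of changing this cluster by $C\sqrt{k^3n/v}$. Summing over at most $k$ clusters gives the bound on $D_n$. The last assertion follows by the two-point argument. □

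*Fixed atoms.* Let the $a_j\in[\sigma,1)$ be fixed, and let the weights $p_j/p$ be bounded below. Take $v$ to be a fixed multiple of $n$, so that each cluster has length of order $\sqrt{p/n}$. The atoms lie in separate clusters when $p/n$ is small, and in one cluster when it is large. Thus

$$\varepsilon_i\asymp\frac{(1+p/n)^{k-1}}{\sqrt{np}}.$$

Whenever this tends to zero, the atoms and weights of $H_p$ are estimated at this rate in probability, and the rate is optimal for each atom. For $p\asymp n$ it is the rate $1/n$ of Bai *et al.* (2010). For $p\ge n$ it tends to zero exactly under the condition $n\gg p^{1-2/(2k-1)}$ of Kong & Valiant (2017).

*Close atoms.* Let $p\asymp n$, with weights bounded below and atoms bounded away from $1$. Suppose that $r$ atoms are at mutual distances of order $\Delta$ and that all other gaps are bounded below. Then $\varepsilon_i\asymp1/(n\Delta^{2r-2})$ for these atoms, and Theorem 2 applies when $\Delta\gg n^{-1/(2r-1)}$.

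*Light atoms.* Take one atom of multiplicity $p-2q$. At a fixed distance from it place two atoms of multiplicity $q$, a distance $\sqrt{q/p}$ apart, where $p^{3/5}\ll q\ll p$. For the light atoms, $\varepsilon_i\asymp(pq)^{-1/2}$ if $v/p$ is a large constant, but $\varepsilon_i\asymp p/q^2$ if $v/p$ is a small constant. A bounded change of sample size therefore changes the attainable error by a factor $(p/q)^{3/2}$. This is a counterpart of the transition of Baik, Ben Arous & Péché (2005), and it is the reason for stating Theorem 1 in terms of sample size.

## 5. Estimation of the model order

Suppose now that $k$ is unknown, with no known upper bound, and that $\kappa$ is known. Fix $0<\alpha<1$, put $v_j=\alpha n/(550\kappa j^3)$, and define

$$\hat k=\min\Big\{j\le p:\ \max_{s'\in\mathcal S_j}\hat N(s')\ge v_j/81\Big\},$$

with $\hat k=p$ if the set is empty.

**Corollary 2.** *Under Assumptions (a) and (b), $\Pr(\hat k\le k)\ge1-\alpha$. Suppose also that $n'$ satisfies $D_{n'}(s,s')>1/2$ for every spectrum $s'$ of order less than $k$. Then $\Pr(\hat k=k)\ge1-\alpha$ whenever $n\ge C\kappa k^6n'/\alpha$.*

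**Proof of Corollary 2.** By Proposition 1, $\hat N(s)\ge v_k/81$ with probability at least $1-\alpha$. On this event $\hat k\le k$. If also $\hat k<k$, some $s'$ of smaller order has $\hat N(s')\ge v_k/81$. By (7) and Proposition 2,

$$D_{n'}(s,s')\le C\sqrt{\kappa k^6n'/(\alpha n)}.$$

This is at most $1/2$ when the constant in the statement is large enough, a contradiction. □

The condition on $n'$ is necessary for any rule that uses $n'$ Gaussian observations and is correct with probability greater than $3/4$ at $s$ and at every spectrum of smaller order, whatever the eigenvectors. Thus $\hat k$ needs at most $C\kappa k^6/\alpha$ times as many observations as the best such rule.

## 6. Concluding remarks

For spectra in $[\sigma,1]$ of bounded order, and for arbitrary spectra in $[\sigma,1]$ when $n/p$ is bounded, the estimator (5) attains the local two-point lower bound at each spectrum, up to a constant factor in the sample size. The upper bounds need only Assumption (a), while the lower bounds already hold for real Gaussian data.

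We have not derived almost sure convergence or a limit distribution for $\hat s$, and we have not tried to optimize the powers of $k$. The function $\hat\chi$ is easy to compute from the sample eigenvalues, but we give no efficient algorithm for the maximization in (5). Positivity of $\sigma$ enters only through Lemma 2, so Proposition 1 and Theorem 2(i) also hold for singular $\Sigma$. Optimality for spectra with unbounded condition number remains open.
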